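\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\nx}{\mathsf{next}}
\newcommand{\Pass}{\mathsf{Pass}}
\newcommand{\sseq}{\subseteq}

\title{Closed Pattern Mining with a Delay\\ Independent of the Number of Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Closed Pattern Mining with a Delay Independent of the Attributes}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gene expression tables typically have a few dozen rows and many thousands of
columns. Transposing such a table shrinks the search space for closed patterns.
However, the known output-sensitive bounds still charge each pattern a time at
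least proportional to the number of columns.

We remove this dependence. For a database with $m$ objects and $n$ attributes, we
list all closed patterns deterministically with delay $O(m^2)$, after a
preprocessing in time $O(mn)$. The memory used grows with the number of patterns.
Equivalently, the unions of $n$ given sets can be listed with strong polynomial
delay, which answers a question left open by Capelli and Strozecki. The concept
lattice is built within the same total time. We then keep the delay $O(m^2)$ for
constraints given by their borders, and treat monotonic constraints whose border
is unknown. Lastly, we compute the optimal relaxations defined by Jeudy and
Rioult, including those of conjunctions and of sum constraints.
\end{abstract}

\section{Introduction}

A gene expression study measures thousands of genes in a few dozen samples. The
resulting table has $m$ rows (the objects) and $n$ columns (the attributes), with
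$n$ far larger than $m$. Its closed itemsets are in bijection with its closed sets
of objects, so one may search among the object sets instead. This transposition
principle underlies CARPENTER~\cite{carpenter} and the method of Rioult et
al.~\cite{rbcb}. Jeudy and Rioult~\cite{jr} extended it to constrained mining. They
translated the classical constraints to the object space, and studied which closed
sets are needed to recover all the itemsets that satisfy a constraint.

Transposition reduces the number of candidates, but each candidate remains
expensive, because a closure computation reads up to $n$ attributes. Ganter's
algorithm~\cite{gw} takes time $O(m^2n)$ per closed set. Nourine and
Raynaud~\cite{nr} build the concept lattice in time $O(m(m+n))$ per closed set, and
Mary and Strozecki~\cite{ms} obtain a delay of $O(mn)$. The database reductions of
LCM~\cite{lcm} are very effective in practice, but its proven bound per pattern
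also grows with the size of the database. Dynamic programming over all $2^m$
object sets avoids the factor $n$, at the price of a running time unrelated to the
number $M$ of closed sets.

The same difficulty is known in enumeration complexity. Up to complementation, the
closed object sets are the unions of $n$ given subsets of an $m$-element set. An
algorithm has \emph{strong polynomial delay} if, after a polynomial preprocessing,
its delay is polynomial in the size $m$ of one solution. Capelli and
Strozecki~\cite{cs} obtained such algorithms for the models of some classes of DNF
formulas, and left open whether one exists for unions of sets.

This paper answers the following questions.
\begin{enumerate}
\item Can the closed itemsets be stored in a space per itemset that does not depend
  on $n$? Yes: together they fit in a graph with at most $(m+1)M$ nodes
  (Theorem~\ref{th:share}).
\item Can they be listed with a delay that does not depend on $n$? Yes: a delay of
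  $O(m^2)$ is possible after a preprocessing in linear time
  (Theorem~\ref{th:main}). This is our main result. It settles the question
  of~\cite{cs}, and lowers the time for building the concept lattice from
  $O(m(m+n)M)$ to $O(mn+m^2M)$.
\item Can constraints be pushed? The delay remains $O(m^2)$ when the borders of the
  constraint are given (Theorem~\ref{th:borders}). For the classical monotonic
  constraints, with no border given, the factor $n$ is paid only for the minimal
  solutions (Theorem~\ref{th:mono}).
\item Which closed itemsets are needed to regenerate all the solutions of a
  constraint? For Boolean combinations of a fixed number of classical constraints
  with small integer thresholds, we find exactly these closed itemsets. Here too
  the terms $n$ and $M$ in the running time are added, not multiplied
  (Theorem~\ref{th:relax}).
\end{enumerate}

The operations performed by our algorithm are classical. Inserting the objects one
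at a time and intersecting goes back to Norris~\cite{norris}, and was applied to
wide tables by Borgelt et al.~\cite{ista}. Valtchev et al.~\cite{vml} assemble a
lattice from the lattices of the parts of a partition of the attributes. Prefix
trees~\cite{fp} and decision diagrams with shared subgraphs~\cite{bryant,ma} are
standard representations of a database. Our contribution is a bound on the size of
the shared representation at every intermediate step, and the enumeration bounds
that follow from it. The closest earlier bound is due to Bj\"orklund et
al.~\cite{zeta}: the zeta transform of a lattice with $M$ elements and $m$
irreducibles has a circuit of size $O(mM)$. Their construction starts from the
lattice, which is what we have to find.

Section~\ref{sec:def} fixes the notation and the cost model.
Section~\ref{sec:share} introduces the shared representation.
Section~\ref{sec:closed} contains the algorithms for closed itemsets, first without
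constraints and then with them. Section~\ref{sec:all} deals with relaxations, and
Sec.~\ref{sec:concl} states what remains open.

\section{Definitions}
\label{sec:def}

We write $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$. A \textbf{database} is a binary
relation between a set $\OO=[m]$ of \textbf{objects} and a set $\At$ of $n$
\textbf{attributes}, where $m,n\ge1$. It is given as a Boolean matrix. Subsets of
$\At$ are \textbf{itemsets}.

\begin{table}
\caption{The database of the examples, by objects and by attributes. Sets are
written as strings.}
\label{tab:db}
\centering
\begin{tabular}{|c|c|}
\hline
~object~ & ~attributes~\\ \hline
$1$ & $a_1a_2a_3$\\
$2$ & $a_1a_2a_4$\\
$3$ & $a_1a_4a_5$\\ \hline
\end{tabular}
\qquad\qquad
\begin{tabular}{|c|c|}
\hline
~attribute~ & ~objects~\\ \hline
$a_1$ & $123$\\
$a_2$ & $12$\\
$a_3$ & $1$\\
$a_4$ & $23$\\
$a_5$ & $3$\\ \hline
\end{tabular}
\end{table}

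\subsection{Galois Connection}

For $X\sseq\OO$, let $f(X)$ be the set of attributes related to every object of
$X$. For $A\sseq\At$, let $g(A)$ be the set of objects related to every attribute
of $A$. In particular $f(\emptyset)=\At$ and $g(\emptyset)=\OO$. We omit the braces
around singletons. The \textbf{frequency} of $A$ is $|g(A)|$. The sets $f(X)$ are
the \textbf{closed itemsets} and the sets $g(A)$ are the \textbf{closed object
sets}. We put $\cl(X)=g(f(X))$. The following facts are standard~\cite{gw}.

\begin{property}
The maps $f$ and $g$ are decreasing and turn unions into intersections. We have
$A\sseq f(X)$ if and only if $X\sseq g(A)$. The set $\cl(X)$ is the least closed
object set containing $X$. The maps $f$ and $g$ are inverse bijections between the
closed object sets and the closed itemsets.
\end{property}

The number of closed itemsets is denoted by $M$. The closed object sets, ordered by
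inclusion, form the \textbf{concept lattice}. We also put
\[ \LL_j=\{f(X)\mid X\sseq[j]\},\qquad M_j=|\LL_j|. \]
Every member of $\LL_j$ has the form $A$ or $A\cap f(j)$ with $A\in\LL_{j-1}$. Hence
\begin{equation}\label{eq:double}
M_0=1,\qquad M_{j-1}\le M_j\le 2M_{j-1},\qquad M_m=M.
\end{equation}

\subsection{Constraints}

A \textbf{constraint} is a predicate on itemsets or on object sets. It is
\textbf{monotonic} if its solutions are closed under taking supersets, and
\textbf{anti-monotonic} if they are closed under taking subsets. The transposition
of an itemset constraint $\CC$ is $O\mapsto\CC(f(O))$, and transposition exchanges
these two properties~\cite{jr}.

An \textbf{aggregate} is given by a commutative monoid and a value $h(a)$ in it for
every attribute $a$. We write $h(A)$ for the sum, in this monoid, of the values of
the members of $A$. The size, SUM, MIN and MAX are aggregates, and AVG is a quotient
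of two aggregates.

\subsection{Delay}

The \textbf{delay} of a listing algorithm bounds the time from the end of its
preprocessing to the first output, between consecutive outputs, and after the last
one. We use a random access machine with unit-cost pointers and integer arithmetic.
An object set is an array of $m$ bits, and an operation on it costs $O(m)$. This
includes searching for it in a binary trie of object sets. Unless stated otherwise,
the number of aggregates is fixed and a monoid operation takes constant time.

Writing every closed itemset in full is too expensive for our purpose. For
instance, let the sets $g(a)$ be all the subsets of $\OO$ that miss at most
$k=\lfloor\sqrt m\rfloor$ objects. Then every object set is closed, and the average
closed itemset has at least $n/2^k$ attributes, which is superpolynomial in $m$. We
therefore \textbf{report} a closed itemset $A$ by giving $g(A)$, the aggregates of
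$A$, and a pointer from which $A$ can be written on demand in time $O(1+|A|)$.

We use the usual buffering argument.

\begin{lemma}\label{lem:queue}
Suppose that a procedure produces distinct solutions, each of size $O(m)$. Suppose
that, at every moment, the number of steps made since its preprocessing is at most
$d$ times the number of solutions produced so far. Then the solutions can be listed
with delay $O(d+m)$ after the same preprocessing.
\end{lemma}
\begin{proof}
Put the solutions in a queue and release one after every $d$ steps. After $kd$
steps, at least $k$ solutions have been produced, so the queue is not empty at the
$k$-th release. When the procedure ends, empty the queue. \qed
\end{proof}

\section{Sharing Closed Itemsets}
\label{sec:share}

We cut each closed itemset recursively: first according to object $1$, then
according to object $2$, and so on. One closed itemset may be cut into many parts.
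We show that the total number of different parts is nevertheless small, which
answers question~1.

\subsection{Definition and Properties}

\begin{definition}[Block, piece]
Let $0\le i\le m$. A \textbf{block of level $i$} is an equivalence class of
attributes, where $a$ and $b$ are equivalent if $g(a)\cap[i]=g(b)\cap[i]$. A
\textbf{piece of level $i$} is a nonempty set $B\cap f(X)$, where $B$ is a block of
level $i$ and $X\sseq\OO$. The \textbf{label} of a piece $P$ is the closed object
set $g(P)$.
\end{definition}

The only block of level $0$ is $\At$, so the pieces of level $0$ are the nonempty
closed itemsets. If $B$ has level $i$ and $X\sseq[i]$, then $B\cap f(X)$ is $B$ or
$\emptyset$. In particular, the pieces of level $m$ are blocks. The same set may be
a piece at several levels, and we then regard these pieces as different.

\begin{theorem}\label{th:share}
\emph{(a)} Different pieces of the same level have different labels. Hence there
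are at most $(m+1)M$ pieces.

\emph{(b)} Let $i\le j\le m$. There is an injection from the pieces of level $i$ of
the form $B\cap f(X)$ with $X\sseq[j]$ into $\LL_j$. The image $A$ of a piece $P$
satisfies $g(A)\cap[j]=g(P)\cap[j]$.
\end{theorem}
\begin{proof}
Let $P=B\cap f(X)$ be a piece as in (b), and let $Y=g(P)\cap[j]$. We first show that
$Y$ determines $P$.

All the attributes $a\in B$ have the same set $g(a)\cap[i]$. Since $P$ is a nonempty
subset of $B$ and $i\le j$, this set equals $g(P)\cap[i]=Y\cap[i]$. Thus $Y$
determines $B$. From $P\sseq f(X)$ we get $X\sseq Y$, and so
$B\cap f(Y)\sseq B\cap f(X)=P$. From $Y\sseq g(P)$ we get $P\sseq f(Y)$. Therefore
$P=B\cap f(Y)$. With $j=m$, this proves (a).

For (b), map $P$ to $A=f(Y)\in\LL_j$. We have $Y\sseq g(A)$, and $P\sseq A$ gives
$g(A)\sseq g(P)$. Hence $g(A)\cap[j]=Y$. So $A$ determines $Y$, which determines
$P$. \qed
\end{proof}

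\begin{example}\label{ex:pieces}
The database of Tab.~\ref{tab:db} has $M=7$ closed object sets, namely all object
sets except $13$. The blocks of level $1$ are $a_1a_2a_3$ and $a_4a_5$. The pieces
in the first are $a_1a_2a_3$, $a_1a_2$ and $a_1$, with labels $1$, $12$ and $123$.
The pieces in the second are $a_4a_5$ and $a_4$, with labels $3$ and $23$. The two
blocks cannot use the same label, because their labels disagree on object~$1$.
\end{example}

\subsection{Storing the Pieces}

A piece $P$ of level $i<m$ has two \textbf{children},
\[ P^0=P\setminus f(i+1)\qquad\text{and}\qquad P^1=P\cap f(i+1). \]
Each child is empty or is a piece of level $i+1$. Two pieces of level $i$ are equal
exactly when they have the same pair of children.

A \textbf{store} is a set of pieces that contains the nonempty children of each of
its members. Each stored piece is represented by exactly one \textbf{cell}, and the
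cells of each level are kept in a list. A special cell $\nil$ represents the empty
set. A cell of level less than $m$ points to the cells of its children. We identify
a stored piece with its cell.

Every cell other than $\nil$ also points to a \textbf{record}, which holds the label
and the aggregates of the piece.
\begin{itemize}
\item At level $m$, the record also holds the list of the attributes of the block.
\item If a piece has one nonempty child, it uses the record of that child.
\item If it has two, it gets a new record that points to their records. Its label is
  the intersection of their labels, and $h(P)=h(P^0)+h(P^1)$.
\end{itemize}
Creating a cell from its children thus costs $O(1)$ in the second case and $O(m)$ in
the third. Unfolding the records below $P$ gives a tree whose inner nodes have two
children and whose leaves partition $P$ into nonempty lists. So $P$ can be written
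in time $O(|P|)$, and its record is all we need to report it.

To keep the cells unique without hashing, we use two rounds of bucketing, as in the
reduction of decision diagrams by Sieling and Wegener~\cite{sw}.

\begin{lemma}\label{lem:group}
A list of $r$ pairs of cells can be split into groups of equal pairs in time $O(r)$.
\end{lemma}
\begin{proof}
Give every cell a bucket, which is empty between calls. Put each pair in the bucket
of its first component, and keep a list of the buckets used. Detach the contents of
these buckets. Then treat each detached list in the same way, using the second
component. Only nonempty buckets are visited. \qed
\end{proof}

\begin{proposition}[initial store]\label{prop:init}
For a nonempty family $G$ of object sets, the store of all the pieces $B\cap f(X)$
with $X\in G$ can be built in time $O(mn|G|)$. It has $O(n|G|)$ records.
\end{proposition}
\begin{proof}
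The blocks of level $i+1$ are obtained from those of level $i$ by splitting lists,
in time $O(n)$. For every $X\in G$ and every block $B$ of level $m$, test whether
$X\sseq g(B)$, and create the cell of $B$ at its first successful test. Then treat
the levels $m-1,\dots,0$. For every $X$ and every block $B$ of the current level,
the cells of the two children of $B\cap f(X)$ are known. Group these at most $n|G|$
pairs by Lemma~\ref{lem:group}, and create one cell for each group other than that
of $(\nil,\nil)$.

For a fixed $X$, the pieces $B\cap f(X)$ form a tree with at most $n$ leaves, so
fewer than $n$ of them have two nonempty children. Hence $O(n|G|)$ records are
computed, each in time $O(m)$. \qed
\end{proof}

\subsection{Intersecting with an Object}

The following procedure intersects all the stored pieces with $f(j)$. Nothing has to
be done at levels greater than $j$, where $P\cap f(j)$ is $P$ or $\emptyset$. A cell
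is \emph{old} if it existed before the call. We put $\nx(\nil)=\nil$.

\begin{tabbing}
99\quad\=\quad\=\quad\=\kill
$\Pass(j)$\\
1\>for each cell $P$ of level $j$: $\nx(P):=P$ if $j\in g(P)$, else $\nx(P):=\nil$\\
2\>for $i=j-1$ down to $0$\\
3\>\>each old cell $P$ of level $i$ requests the pair $(\nx(P^0),\nx(P^1))$\\
4\>\>group the requests with the pairs $(Q^0,Q^1)$ of the old cells $Q$ of level $i$\\
5\>\>for each group\\
6\>\>\>if its pair is $(\nil,\nil)$, let $R:=\nil$\\
7\>\>\>else if it contains the pair of an old cell $Q$, let $R:=Q$\\
8\>\>\>else create a cell $R$ of level $i$ with this pair of children\\
9\>\>\>set $\nx(P):=R$ for every $P$ whose request is in the group
\end{tabbing}

\begin{proposition}[one pass]\label{prop:pass}
$\Pass(j)$ adds to a store exactly the missing nonempty sets $P\cap f(j)$ with $P$
old, and the result is a store. For every old $P$ of level at most $j$, it sets
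$\nx(P)=P\cap f(j)$. Its time is $O(m)$, plus $O(1)$ per old cell of level at most
$j$, plus $O(m)$ per created cell.
\end{proposition}
\begin{proof}
The attributes of a block of level $j$ agree on object $j$, so line~1 is correct.
Let $P$ be old, of level $i<j$. Its nonempty children are old. The children of
$P\cap f(j)$ are $P^0\cap f(j)$ and $P^1\cap f(j)$, and by descending induction on
$i$ these form the pair requested by $P$. A piece is determined by its pair of
children, so lines~6--9 give $P\cap f(j)$ a unique cell. This set is empty or a
piece, since $B\cap f(X)\cap f(j)=B\cap f(X\cup\{j\})$. The time bound follows from
Lemma~\ref{lem:group}. \qed
\end{proof}

\begin{example}
Start from the blocks of Tab.~\ref{tab:db} and run $\Pass(1)$ and $\Pass(2)$. The
four cells of level $0$ have the pairs of children $(a_4a_5,a_1a_2a_3)$,
$(\nil,a_1a_2a_3)$, $(a_4,a_1a_2)$ and $(\nil,a_1a_2)$. At level $1$, $\Pass(3)$
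sends both $a_1a_2a_3$ and $a_1a_2$ to $a_1$, and fixes $a_4a_5$ and $a_4$. The
requests at level $0$ are then $(a_4a_5,a_1)$, $(\nil,a_1)$, $(a_4,a_1)$ and
$(\nil,a_1)$. Three cells are created, for $a_1a_4a_5$, $a_1$ and $a_1a_4$. The
repetition of $a_1$ is detected without reading any attribute.
\end{example}

\section{Closed Itemsets Mining}
\label{sec:closed}

\subsection{All the Closed Itemsets}

Part (b) of Theorem~\ref{th:share} says that the passes do not fill the deeper
levels faster than level $0$. This gives the answer to question~2.

\begin{theorem}\label{th:main}
After a preprocessing in time $O(mn)$, all the closed itemsets can be reported,
deterministically and without repetition, with delay $O(m^2)$. The algorithm creates
at most $(m+1)M$ cells and performs $O(n+mM)$ monoid operations.
\end{theorem}
\begin{proof}
The preprocessing builds the store of all blocks, by Prop.~\ref{prop:init} with
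$G=\{\emptyset\}$, and produces the closed itemset $\At$. We then run
$\Pass(1),\dots,\Pass(m)$ and produce every cell created at level $0$. The first
time that $\nx(P)=\nil$ for a cell $P$ of level $0$, we also produce the empty
itemset, whose object set is $\OO$.

By Prop.~\ref{prop:pass} and induction, the store after $\Pass(j)$ consists of the
pieces $B\cap f(X)$ with $X\sseq[j]$. The itemsets produced up to then are exactly
the members of $\LL_j$, each produced once. With $j=m$ this proves correctness. The
bounds on cells and monoid operations follow from Theorem~\ref{th:share}(a).

The first $j$ passes touch only the levels $0,\dots,j$. By
Theorem~\ref{th:share}(b), these levels hold at most $(j+1)M_j$ cells at the end of
$\Pass(j)$. Each of these cells costs $O(1)$ in each pass, and $O(m)$ once for its
creation. By~\eqref{eq:double}, the first $j$ passes therefore take at most
$cm^2M_{j-1}$ steps in total, for an absolute constant $c$. At any moment of
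$\Pass(j)$, at least $M_{j-1}$ itemsets have already been produced. So
Lemma~\ref{lem:queue} applies with $d=cm^2$. \qed
\end{proof}

\begin{corollary}
Given $n$ subsets of $[m]$, the distinct unions of subfamilies can be listed with
delay $O(m^2)$ after a preprocessing in time $O(mn)$.
\end{corollary}
\begin{proof}
Take the complements of the given sets as the sets $g(a)$. The unions are the
complements of the closed object sets. \qed
\end{proof}

\begin{corollary}\label{cor:lattice}
In time $O(mn+m^2M)$ one can compute all the closed object sets, a pointer to
$\cl(O\cup\{j\})$ for every closed $O$ and every object $j$, and the covering graph
of the concept lattice.
\end{corollary}
\begin{proof}
When the store is complete, run each $\Pass(j)$ once more. No cell is created, and
each pass takes time $O(mM)$. At level $0$, the pass sends $f(O)$ to
$f(O\cup\{j\})$, whose label is $\cl(O\cup\{j\})$. Here $\nil$ stands for the label
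$\OO$.

For the covering graph we use the counting test of~\cite{nr}. A closed set
$O'\supsetneq O$ covers $O$ exactly when $\cl(O\cup\{j\})=O'$ for all
$j\in O'\setminus O$. This holds exactly when the number of objects $j\notin O$
with $\cl(O\cup\{j\})=O'$ is $|O'|-|O|$. For each $O$, all these numbers are found
in time $O(m)$. \qed
\end{proof}

Objects and attributes play symmetric roles. The concept lattice of any database can
thus be built in time $O(mn+\min(m,n)^2M)$, where each concept is named by its set
on the smaller side.

\subsection{Constraints Given by Their Borders}

The solutions of a conjunction of a monotonic and an anti-monotonic constraint form
a version space, which is described by a lower and an upper border~\cite{mt,dk}. In
the object space, we describe it by two nonempty families $G$ and $S$ of object sets,
the members of $S$ being closed. The solutions are the closed sets $O$ such that
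\begin{equation}\label{eq:borders}
X\sseq O\sseq Y\quad\text{for some $X\in G$ and some $Y\in S$.}
\end{equation}
Table~\ref{tab:borders} puts some of the transposed constraints of~\cite{jr} in this
form. Its last line is the problem of recovering the frequent closed itemsets from
the maximal ones.

\begin{table}
\caption{Borders of some constraints on a closed itemset $A$, where $E$ is a constant
itemset. If one of the families is empty, there is no solution.}
\label{tab:borders}
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
Constraint & $G$ & $S$\\ \hline
$E\sseq A$ & $\{\emptyset\}$ & $\{g(E)\}$\\
$E\not\sseq A$ & $\{\{j\}\mid j\notin g(E)\}$ & $\{\OO\}$\\
$A\sseq E$, with $E$ closed & $\{g(E)\}$ & $\{\OO\}$\\
$A\cap E\ne\emptyset$ & $\{\emptyset\}$ & $\{g(e)\mid e\in E\}$\\
$A$ is frequent & $\{g(F)\mid F\text{ maximal frequent}\}$ & $\{\OO\}$\\ \hline
\end{tabular}
\end{table}

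Treating each pair $(X,Y)$ separately could produce a solution $|G||S|$ times. We
avoid this by encoding $S$ in the attributes, whose number no longer affects the
delay.

\begin{theorem}\label{th:borders}
The closed object sets satisfying~\eqref{eq:borders} can be listed deterministically
with delay $O(m^2)$, after a preprocessing in time $O(mn|G||S|)$.
\end{theorem}
\begin{proof}
Let $*$ be a new attribute with $g(*)=\OO$. Form a database on $\OO$ with the
attribute set $S\times(\At\cup\{*\})$, in which $g'(Y,a)=Y\cap g(a)$. Let $f'$ and
$g'$ be its Galois operators.

For a nonempty itemset $A'$, the set $g'(A')$ is closed in the original database and
lies in a member of $S$. Conversely, if $O$ is closed and $O\sseq Y\in S$, then
$O=g'(\{Y\}\times(f(O)\cup\{*\}))$. In that case $f'(O)\ne\emptyset$ and
$g'(f'(O))=O$.

In the new database, build the store of Prop.~\ref{prop:init} for $G$, and run
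$\Pass(1),\dots,\Pass(m)$. Insert the label of every record, at every level, in a
trie, and produce it if it is new. For the initial store, this is done during the
preprocessing and fits in its time bound.

Every stored piece is a nonempty subset of $f'(X)$ for some $X\in G$. Its label
therefore contains $X$ and is a solution. Conversely, let $O$ be a solution, with
$X\sseq O$ and $X\in G$. Then $f'(O)=f'(X)\cap\bigcap_{j\in O}f'(j)$ is nonempty, so
it is eventually stored at level $0$, and its label is $O$. In particular, if the
initial store is empty, there is no solution and we stop.

Suppose that $K\ge1$ labels have been produced when a pass starts. By
Theorem~\ref{th:share}(a), each level then has at most $K$ cells. The pass at most
doubles this number. All the passes up to and including this one thus cost
$O(m^2K)$, and Lemma~\ref{lem:queue} applies. \qed
\end{proof}

\subsection{Monotonic Constraints}

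For constraints such as $|A|\ge\alpha$, the border is not known in advance. Call a
constraint $\CC$ \textbf{additive} if, for closed $A$, the value $\CC(A)$ can be
computed in time $m^{O(1)}$ from $g(A)$ and a fixed number of integer sums
$\sum_{a\in A}v(a)$. Constraints on the frequency, the size and SUM are additive. So
are the subset, superset, MIN and MAX constraints, since they are decided by counting
the attributes of $A$ in a constant set.

We discover the border during the search. As in~\cite{dualize}, we repeatedly find a
solution outside the known border and extend it. Random sampling, in the spirit of
Clarkson~\cite{clarkson}, keeps the number of rounds small.

\begin{theorem}\label{th:mono}
Let $\CC$ be monotonic and additive. Suppose that $K$ closed itemsets satisfy $\CC$,
and that $t$ of these are minimal among them. A randomized algorithm, whose output is
always correct, computes their object sets in expected time
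$m^{O(1)}\bigl(K+n(t+1)\bigr)$.
\end{theorem}
\begin{proof}
Let $\DD$ be the family of closed object sets $O$ that satisfy $\CC(f(O))$. It has
$K$ members, of which $t$ are maximal, and it contains every closed subset of each
member. If $\cl(\emptyset)\notin\DD$, we stop.

A set $O\in\DD$ can be \emph{extended} to a maximal member in time $nm^{O(1)}$. Try
each object $j$ once, and replace $O$ by $\cl(O\cup\{j\})$ whenever that set is in
$\DD$. We maintain a set $S$ of maximal members, starting with an extension of
$\cl(\emptyset)$. A member of $\DD$ is \emph{covered} if it lies in a member of $S$.
Let $\Phi$ be the set of the uncovered members that have the least cardinality.

\emph{Computing $\Phi$.} List the covered sets by Theorem~\ref{th:borders}, with
$G=\{\emptyset\}$, and put them in a trie. Then, separately for each object $j$, form
a database with the attribute set $S\times(\At\cup\{*\})$, in which
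\[ g_j(Y,a)=(Y\cup\{j\})\cap g(a). \]
As before, $g(*)=\OO$. The intersection of a nonempty family of these sets is a
member of $\DD$, possibly with $j$ added. So this database has at most $2K+1$ closed
sets. Its closed itemsets are
\[ f_j(X)=S_X\times(f(X)\cup\{*\}),\qquad\text{where }
   S_X=\{Y\in S\mid X\sseq Y\cup\{j\}\}. \]
Apply Theorem~\ref{th:main} to it, with the following aggregates over the attributes
$(Y,a)$, where we put $v(*)=0$. When $S_X\ne\emptyset$:
\begin{itemize}
\item the intersection of the sets $g(a)$ over $f_j(X)$ is $\cl(X)$;
\item the number of attributes $(Y,*)$ in $f_j(X)$ is $|S_X|$;
\item the sum of $v(a)$ over $f_j(X)$ is $|S_X|\sum_{a\in f(X)}v(a)$.
\end{itemize}
The first aggregate costs $O(m)$ per operation. We thus obtain all the sets $\cl(X)$
with $S_X\neq\emptyset$, together with their sums, and can test which of them are in
$\DD$.

Every $O\in\Phi$ is obtained for some $j$. Indeed $O\ne\cl(\emptyset)$, so $O$ has a
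maximal closed proper subset $O'$. By the definition of $\Phi$, the set $O'$ is
covered. For $j\in O\setminus O'$, the set $X=O'\cup\{j\}$ then has
$S_X\ne\emptyset$ and $\cl(X)=O$. Hence $\Phi$ consists of the smallest uncovered
members of $\DD$ among the sets obtained. It is computed in time $m^{O(1)}(K+nt)$.

\emph{Rounds.} A round computes $\Phi$. If $\Phi$ is empty, it outputs the covered
sets and stops. Otherwise, with $s=|S|$, it draws $2s$ independent uniform members of
$\Phi$, extends each of them, and adds the results to $S$. A round costs
$m^{O(1)}(K+nt)$.

Consider the draws one after the other. Call a draw \emph{good} if at least half of
$\Phi$ is already covered, or if the drawn set is still uncovered. Whatever happened
before, a draw is good with probability at least $1/2$. So, with probability at least
$1/2$, at least $s$ draws are good. In that case either half of $\Phi$ is covered at
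the end of the round, or every good draw has added a new member to $S$ and $|S|$ has
at least doubled.

Since $|S|\le2^m$, the second outcome occurs at most $m$ times. The least cardinality
of an uncovered set never decreases. For each of its at most $m+1$ values, the first
outcome occurs at most $m+1$ times. The expected number of rounds is therefore
$O(m^2)$. \qed
\end{proof}

Exchanging objects and attributes gives a statement about the usual situation of
frequent itemset mining, with few items and many transactions.

\begin{corollary}\label{cor:tall}
Suppose that a database of $n$ transactions over $m$ items has $K$ frequent closed
itemsets and $t$ maximal frequent itemsets. The frequent closed itemsets can be
computed in expected time $m^{O(1)}\bigl(K+n(t+1)\bigr)$.
\end{corollary}
\begin{proof}
Take the items as objects and the transactions as attributes. A frequency threshold
$\gamma$ becomes the monotonic additive constraint $|A|\ge\gamma$. \qed
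\end{proof}

\subsection{Anti-monotonic Constraints}

The transposition of an anti-monotonic constraint is monotonic. For a frequency
threshold it is $|O|\ge\gamma$. CARPENTER~\cite{carpenter} abandons a branch when the
threshold cannot be reached even by adding all the remaining objects. This rule is
compatible with sharing.

\begin{proposition}\label{prop:prune}
Let $\UU$ be a monotonic constraint on object sets that can be tested in time $O(m)$.
Put $R_j=\OO\setminus[j]$, and let $N_j$ be the number of itemsets $A\in\LL_j$ that
satisfy $\UU(g(A)\cup R_j)$. The closed itemsets $A$ that satisfy $\UU(g(A))$ can be
reported in total time $O\bigl(m^2(n+\sum_{j=1}^mN_j)\bigr)$.
\end{proposition}
\begin{proof}
Run the passes of Theorem~\ref{th:main}. After $\Pass(j)$, delete each cell $P$ of
level at most $j$ for which $\UU(g(P)\cup R_j)$ is false. The label of a child
contains that of its parent, so what remains is a store. By
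Theorem~\ref{th:share}(b), each of these levels keeps at most $N_j$ cells. The next
pass and its deletions thus handle $O(mN_j+n)$ cells, at a cost $O(m)$ each.

Let $A$ be a nonempty solution and $O=g(A)$. The label of $f(O\cap[j])$, together
with $R_j$, contains $O$. By induction on $j$, this piece is present at level $0$
after the $j$-th deletion step. After the last step, the cells of level $0$ are
therefore exactly the nonempty solutions. The empty itemset is tested directly. \qed
\end{proof}

This bound counts the candidates that survive the pruning. They may be more numerous
than the solutions.

\section{Itemsets Mining}
\label{sec:all}

To regenerate all the itemsets that satisfy a constraint $\CC$, with their
frequencies, the method of~\cite{jr} needs the closures $f(g(A))$ of these itemsets.
A constraint that selects exactly these closed itemsets is called an \textbf{optimal
relaxation} of $\CC$. The rules of~\cite{jr} preserve optimality for disjunctions.
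For conjunctions they give only a superset, and for non-monotonic SUM constraints
they give no relaxation other than the trivial one.

We compute the optimal relaxation of every constraint of the form
\begin{equation}\label{eq:form}
\CC(A)=\varphi\bigl(g(A),h(A)\bigr).
\end{equation}
Here $h$ is an aggregate in a finite monoid $H$, given by its table, and $\varphi$ is
computable in time polynomial in $m$ and $|H|$. No monotonicity is assumed.

Frequency constraints depend on $g(A)$ only. Whether $A$ meets a constant set is an
aggregate in a monoid with two elements, and this covers the subset, MIN and MAX
constraints. To compare $|A|$, $|A\cap E|$ or a SUM of natural numbers with an integer
$\alpha$, use $\{0,\dots,\alpha+1\}$ with addition truncated at $\alpha+1$. For a
Boolean combination, use the product of the monoids. For a fixed number of such
constraints, $|H|$ is thus polynomial in the thresholds.

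We count the itemsets having each closure by M\"obius inversion, as is done for set
covers in~\cite{bhk}. The recurrence used for the inversion is that of~\cite{zeta}.
The values to be inverted come from Theorem~\ref{th:main}.

\begin{theorem}\label{th:relax}
For a constraint of the form~\eqref{eq:form}, the closed itemsets
$\{f(g(A))\mid\CC(A)\}$ can be reported deterministically in total time
$(n+M)(m+|H|)^{O(1)}$.
\end{theorem}
\begin{proof}
Let $d=m+|H|$. Every itemset $A$ has a subset of size at most $d$ with the same values
of $g$ and $h$. To see this, keep one attribute $a\in A$ with $j\notin g(a)$ for each
object $j\notin g(A)$. These at most $m$ attributes already give $g(A)$. List the
other attributes in any order. If there are at least $|H|$ of them, two prefixes of
the list have the same value of $h$. Deleting the segment between these prefixes
leaves $h(A)$ unchanged, and we repeat. It is thus enough to consider itemsets of
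size at most $d$.

We compute in the ring $\mathbb{Z}[H][z]/(z^{d+1})$. The basis elements of
$\mathbb{Z}[H]$ are written $e_\eta$, with $e_\eta e_{\eta'}=e_{\eta+\eta'}$. For a
closed object set $O$ and $0\le i\le m$, put
\[ W_i(O)=\sum_{\substack{A\sseq\At,\ g(A)\supseteq O\\ g(A)\cap[i]=O\cap[i]}}
   z^{|A|}e_{h(A)}. \]
The sum $W_m(O)$ ranges over the itemsets with $g(A)=O$. Hence $f(O)$ has to be
reported exactly when $W_m(O)$ has a nonzero coefficient at some $z^ke_\eta$ such that
$\varphi(O,\eta)$ holds. At the other end,
\[ W_0(O)=\prod_{a\in f(O)}\bigl(1+z\,e_{h(a)}\bigr). \]
This is an aggregate in the multiplicative monoid of the ring. By
Theorem~\ref{th:main}, it is computed for all $O$ with $O(n+mM)$ ring operations.

Let $i\ge1$. If $i\in O$, then $W_i(O)=W_{i-1}(O)$. If $i\notin O$, let
$O^+=\cl(O\cup\{i\})$, which is given by Corollary~\ref{cor:lattice}. The itemsets
counted in $W_{i-1}(O)$ but not in $W_i(O)$ are those with $g(A)\supseteq O^+$ and
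$g(A)\cap[i-1]=O\cap[i-1]$. Therefore
\[ W_i(O)=
\begin{cases}
W_{i-1}(O)-W_{i-1}(O^+) & \text{if } O^+\cap[i-1]=O\cap[i-1],\\
W_{i-1}(O) & \text{otherwise.}
\end{cases} \]
This gives $W_m$ after at most $mM$ subtractions.

Every ring element used has $(d+1)|H|$ coefficients. Each coefficient counts itemsets
of size at most $d$. It is thus at most $(n+1)^d$ and fits in $O(d)$ words, so a ring
operation takes time $(m+|H|)^{O(1)}$. \qed
\end{proof}

\begin{example}
Take Tab.~\ref{tab:db} and $\CC(A)=(|A|\le1)$. We display only the variable $z$, which
already records the size. We have $W_0(2)=(1+z)^3$, $W_0(12)=W_0(23)=(1+z)^2$ and
$W_0(123)=1+z$. The recurrence gives
\[ W_3(2)=(1+z)^3-2(1+z)^2+(1+z)=z^2+z^3. \]
These two terms count $a_2a_4$ and $a_1a_2a_4$. Neither satisfies $\CC$, so the
optimal relaxation rejects the closed itemset $f(2)=a_1a_2a_4$. It accepts
$f(1)=a_1a_2a_3$, which has the same size and frequency but is the closure of $a_3$.
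\end{example}

\section{Conclusion}
\label{sec:concl}

Once a database has been read and organized into blocks, its larger dimension plays
no further part in the cost of listing its closed patterns. Each pattern costs a time
quadratic in the smaller dimension. This gives strong polynomial delay for unions of
sets and a faster construction of concept lattices. The same representation handles
version spaces, monotonic constraints and optimal relaxations.

Two questions remain open. First, our algorithms store $O(m)$ cells per pattern, and
we do not know whether a delay polynomial in $m$ is possible with polynomial
preprocessing and polynomial memory. Second, we do not obtain such a delay under a
frequency threshold when the border is not given. In that case
Corollary~\ref{cor:tall} pays a factor $n$ for each maximal itemset, and
Prop.~\ref{prop:prune} pays for candidates that may lead to no solution.

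\end{document}
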